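\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{paralist}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{Multi-fidelity Stability for Combining Arbitrary Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the problem of combining denoisers, a signal of length $N$ is observed once through a known channel and $M$ arbitrary denoisers are given. The goal is one denoiser whose risk on every signal is nearly that of the best of them. Ordentlich asked whether this is possible for discrete memoryless channels, and proved that it is for the binary symmetric channel. We use a notion resembling the multi-fidelity stability of He and Bruna and study two settings. \textbf{(1)} For discrete channels the general answer is no: two denoisers force a constant regret on an invertible ternary channel. The answer is yes for every invertible channel with an output symbol that all inputs can produce. There, for every nontrivial loss, the regret vanishes if and only if $\log M=o(\sqrt N)$. \textbf{(2)} For white Gaussian noise and squared loss we determine the cost of aggregating arbitrary estimators computed on the same data. Per coordinate it has order $\sigma^2\min\{1,\log M/\sqrt N\}$, and it is asymptotic to $\sigma^2\erf\big(\log M/(2\sqrt N)\big)$ as $M,N\to\infty$.
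\end{abstract}

\section{Introduction}
The problem of recovering a sequence or an image from one corrupted copy has many competing solutions. Examples include sliding-window rules~\citep{dude}, thresholding, penalized regression and neural networks. Which one is best depends on the unknown signal. One would therefore like a single denoiser that does nearly as well as the best member of a given list, whatever the signal is. We call its excess risk per coordinate the \emph{regret}.

The difficulty is that there is only one observation. It must be used both to run the candidates and to judge them, and every output of a candidate may depend on every noisy symbol. \citet{ordentlich} asked whether the regret against \emph{any} two denoisers can be made to vanish on a discrete memoryless channel. He showed that minimizing an unbiased estimate of the loss works under restrictions on the candidates and fails in general. For the binary symmetric channel he removed the restrictions by randomization. To our knowledge, the question for general channels and the optimal regret on any channel have remained open. The Gaussian version is the problem of aggregating arbitrary estimators without splitting the sample.

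Our analysis has a parallel in the \emph{multi-fidelity stability} that \citet{hebruna} introduced for learning from a single large graph. They give each vertex a receptive field, and they measure the effect of a perturbation outside that field (type-1) separately from its overall effect (type-2). We make a similar separation for a posterior distribution. A noisy symbol may have a large effect on the belief about the clean symbol at its own site. The index of the best candidate is a hidden variable that belongs to no site, and we show that only the effect on this index enters the regret. For a large class of channels, this type-1 effect is small for \emph{every} prior. No stability assumption on the candidates is then needed.

Our main results are the following.
\begin{compactenum}
\item We answer Ordentlich's question. The answer is negative in general, even for invertible channels (Corollary~\ref{cor:no}). It is positive for all invertible channels with a common output symbol, and for these we find how many candidates can be matched: $\log M=o(\sqrt N)$ is necessary and sufficient (Corollary~\ref{cor:threshold}).
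\item For squared loss, the optimal regret has order $\min\{1,\log M/\sqrt N\}$ on every invertible channel with positive entries, on erasure channels, and on every nondegenerate channel with two inputs.
\item For Gaussian noise with any covariance, we prove an oracle inequality with leading constant one for arbitrary estimators and unbounded signals (Theorem~\ref{thm:gauss}). For white noise we find the exact asymptotic regret, including the constant (Theorem~\ref{thm:exact}).
\end{compactenum}

\section{Related Work}
The universal denoiser of \citet{dude} competes with all sliding-window rules on every invertible channel. For causal rules, competition with arbitrary candidates reduces to sequential prediction~\citep{filtering}. The closest work to ours is that of \citet{ordentlich}, which treats arbitrary noncausal candidates. His restrictions limit the influence of the noisy symbols on the candidates, and his randomization enforces such a limit by smoothing them. Our main argument leaves the candidates unchanged and bounds influences on a posterior.

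A second line of work studies aggregation in Gaussian noise. The regret has order $\sigma^2\log M/N$ for candidates that do not depend on the data~\citep{tsybakov}, and also for projections and suitably bounded affine estimators~\citep{leung,dalalyan,bellec}. \citet{belleczhang} analyze Stein's unbiased risk estimate for Lipschitz candidates, with a remainder that grows with the Lipschitz constant and polynomially in $M$. \citet{baraud} allow arbitrary candidates, but pay for the dimensions of linear spaces that approximate them. Sample cloning~\citep{nemirovski} and data fission~\citep{fission} compare with candidates that are run on noisier data. Our comparison is with their risks on the original data.

Several of our tools come from information theory. It is known that a little side information has little value after averaging over the noise level or over a small perturbation of the observations~\citep{gsv,montanari}. We need such a statement at one fixed channel. A related result of \citet{dytso} limits the sharpness of transitions in the Gaussian mean squared error to the scale $N^{-1/2}$. Our lower bounds use threshold decoding and channel dispersion~\citep{ppv}, soft covering~\citep{hanverdu}, and the jump in the estimation error of a random code at capacity~\citep{mgs}. The variance $1/2$ behind our exact constant is the dispersion of the Gaussian channel without a power constraint~\citep{ingber}.

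\section{Preliminaries}

\subsection{Problem Formulation}
An unknown deterministic signal $x\in\cX^N$ produces an observation $Z\in\cZ^N$. A denoiser is a measurable map $f:\cZ^N\to\cA^N$. Given a loss $L$, its risk is
\[
R(x,f)=\E\,\bar L(x,f(Z)),\qquad \bar L(x,a)=\frac1N\sum_{i=1}^NL(x_i,a_i).
\]
We consider two setups.
\begin{compactenum}
\item \emph{Discrete.} The sets $\cX,\cZ$ are finite, and the $Z_i$ are independent with laws $W(\cdot|x_i)$. Either $\cA$ is finite and $0\le L\le1$, or $\cX\subset\cA=[0,1]$ and $L$ is the squared loss. We assume $\min_aL(x,a)=0$ for each $x$, since subtracting a function of $x$ does not change regrets.
\item \emph{Gaussian.} Here $\cX=\cZ=\cA=\R$, the loss is squared, and $Z=x+\xi$ with $\xi\sim\cN(0,\Sigma)$ and $\Sigma\succ0$.
\end{compactenum}
The channel $W$ or the covariance $\Sigma$ is known. Throughout, $M\ge2$.

\begin{definition}[Optimal regret]
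$r_N(M)$ is the least $r$ with the following property. For all denoisers $f_1,\dots,f_M$ there is a possibly randomized denoiser $f$ such that
\[
R(x,f)\le\min_{j\le M}R(x,f_j)+r\qquad\text{for every }x\in\cX^N.
\]
\end{definition}
Ordentlich's question is whether $r_N(2)\to0$ in the discrete setup.

\subsection{Notations in Decision Theory}
A \emph{prior} is a finitely supported law $\mu$ of a pair $(X,J)\in\cX^N\times\{1,\dots,M\}$. Given $(X,J)$, the observation $Z$ is drawn from the channel with input $X$. We discard indices of probability zero and write $q_j(z)=\PP(J=j\mid Z=z)$. The value of knowing $J$ is
\[
\gap(\mu)=\min_f\E\,\bar L(X,f(Z))-\min_{f_1,\dots,f_M}\E\,\bar L(X,f_J(Z)).
\]
A standard minimax argument reduces the problem to this quantity.

\begin{lemma}[Duality]\label{lem:dual}
In both setups, $r_N(M)=\sup_\mu\gap(\mu)$. For squared loss, this regret is attained by deterministic denoisers.
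\end{lemma}

Logarithms are natural, and $\ell_M=\log M+\sqrt2$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\erf(y)=2\Phi(\sqrt2y)-1$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $d\in\R^{\cX}$ we put $(dW)(z)=\sum_xd(x)W(z|x)$.

\subsection{Regular Channels}
\begin{definition}[Regularity]
A discrete channel is \emph{invertible} if its rows are linearly independent. An output symbol is \emph{common} if every input produces it with positive probability. The channel is \emph{regular} if it is invertible and has a common symbol. It is \emph{strongly regular} if, in addition, each symbol that is not common can be produced by at most one input.
\end{definition}
For a regular channel we fix a common symbol $z_0$, let $\kappa$ be the smallest nonzero entry of $W$, and put
\[
\gamma=\sup_{d\ne0}\frac{\|d\|_1}{\|dW\|_1}<\infty.
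\]

\subsection{Discussion}
Invertible channels with positive entries are strongly regular. So are erasure channels with erasure probability in $(0,1)$, and all channels with two inputs whose rows are distinct and have overlapping supports.

Invertibility is the usual assumption in universal denoising, and it cannot be dropped. Without it there are input laws $p,p'$ with disjoint supports and $pW=p'W$. Let a fair index $J$ decide whether $X$ is i.i.d.\ from $p$ or from $p'$. Then $J$ is independent of $Z$. Let $a,a'\ge1/|\cX|$ be the largest posterior masses of $X_i$ under the two laws. The best guess of $X_i$ is correct with probability $(a+a')/2$ when $J$ is known and $\max(a,a')/2$ otherwise. Hence $r_N(2)\ge1/(2|\cX|)$ for Hamming loss.

\section{Multi-fidelity Stability}
This section defines the two types of stability for a posterior and bounds the gap by the first type alone. The receptive field of the symbol $Z_i$ is the site $i$, and the index $J$ lies outside all receptive fields. We name the types after those of \citet{hebruna}, but measure them by average divergences. We use none of their theorems.

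\begin{definition}[Multi-fidelity stability of a posterior]
For a regular channel, let $Z^i$ be $Z$ with its $i$-th symbol replaced by $z_0$. Let $q(z)$ be the posterior law of $J$, and $\pi_i(z)$ that of $(J,X_i)$. The type-1 and type-2 stabilities of the prior are
\[
\beta_1=\frac1N\sum_{i=1}^N\E\KL\big(q(Z)\,\|\,q(Z^i)\big),\qquad
\beta_2=\frac1N\sum_{i=1}^N\E\KL\big(\pi_i(Z)\,\|\,\pi_i(Z^i)\big).
\]
In the Gaussian setup we use infinitesimal perturbations and put $\beta_1=N^{-1}\E\|\Sigma\nabla\log q_J(Z)\|^2$.
\end{definition}
The divergences are finite, because every input that can produce $Z$ can also produce $Z^i$. By data processing, $\beta_1\le\beta_2$.

\begin{theorem}[Regret from Type-1 Stability]\label{thm:stab}
Every prior satisfies the following.
\begin{compactenum}
\item For a regular channel, $\gap(\mu)\le\gamma\sqrt{2\beta_1}$.
\item For a strongly regular channel and squared loss, $\gap(\mu)\le4\gamma^2\kappa^{-2}\beta_1$.
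\item For Gaussian noise, $\gap(\mu)=\beta_1$.
\end{compactenum}
\end{theorem}

\begin{remark}
A bound in terms of $\beta_2$ would not tend to zero. Already for an i.i.d.\ prior, $\beta_2$ is typically a positive constant, since $Z_i$ is informative about $X_i$. The reason that $\beta_1$ suffices is invertibility. If $Z_i$ says little about $J$ given the other symbols, then $J$ says little about the law of $Z_i$, and therefore little about the law of $X_i$.
\end{remark}

\section{Stability Estimation}
We now bound $\beta_1$ uniformly over all priors, first for discrete channels and then for Gaussian noise. We then give lower bounds on the regret.

\subsection{Discrete Channels}
\begin{lemma}[Type-1 stability for discrete channels]\label{lem:disc}
For a regular channel and every prior,
\[
N\beta_1=\E\bigg[\log\frac1{q_J(Z)}\sum_{i=1}^N\Big(\frac{\one\{Z_i=z_0\}}{W(z_0|X_i)}-1\Big)\bigg]\le\ell_M\sqrt{N/\kappa}.
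\]
\end{lemma}

\begin{remark}
The proof parallels the classical bound $\sqrt N$ on the total influence of a monotone Boolean function~\citep{odonnell}. Nonnegativity of the divergence takes the place of monotonicity.
\end{remark}

\begin{theorem}[Combining Arbitrary Denoisers]\label{thm:disc}
For a regular channel,
\[
r_N(M)\le\frac{\gamma\sqrt{2\ell_M}}{(\kappa N)^{1/4}}.
\]
A deterministic denoiser achieves this bound up to an additional $C_W\sqrt{\log(2N)/N}$, where $C_W$ depends only on $W$. For a strongly regular channel and squared loss,
\[
r_N(M)\le\frac{4\gamma^2}{\kappa^{5/2}}\cdot\frac{\ell_M}{\sqrt N}.
\]
\end{theorem}

\begin{remark}
Take $M=N$. It follows that one sequence of denoisers asymptotically matches every member of any given countable family, uniformly in the signal. The family may be that of all computable denoisers.
\end{remark}

The denoiser in Theorem~\ref{thm:disc} solves a game of exponential size. For positive channels, a simple rule has vanishing regret in the same range of $M$. It combines the randomization of \citet{ordentlich} with the conditioning used in data fission~\citep{fission}.

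\begin{theorem}[An Explicit Rule]\label{thm:explicit}
Let $W$ be invertible with positive entries. There is an explicit randomized denoiser that runs each candidate once, uses $O(MN)$ further operations, and has regret at most $C_W(\log M/\sqrt N)^{1/3}$.
\end{theorem}

\subsection{Gaussian Noise}
In the Gaussian setup, the type-1 stability is a covariance with the energy of the noise.

\begin{lemma}[Type-1 stability for Gaussian noise]\label{lem:gauss}
For every prior,
\[
N\beta_1=\E\Big[\log\frac1{q_J(Z)}\,\big(\|\xi\|^2-\tr\Sigma\big)\Big]\le\sqrt2\,\ell_M\|\Sigma\|_F.
\]
The same holds if, for each $j$, the law of $X$ given $J=j$ is a finitely supported law convolved with a possibly degenerate Gaussian.
\end{lemma}

Together with Lemma~\ref{lem:dual} and Theorem~\ref{thm:stab}, this proves the following.

\begin{theorem}[Oracle Inequality for Arbitrary Estimators]\label{thm:gauss}
Let $Z\sim\cN(x,\Sigma)$. For all measurable $f_1,\dots,f_M:\R^N\to\R^N$ there is a measurable $f$ such that, for every $x\in\R^N$,
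\[
\E\|f(Z)-x\|^2\le\min_{j\le M}\E\|f_j(Z)-x\|^2+\big(\sqrt2\log M+2\big)\|\Sigma\|_F.
\]
\end{theorem}

\begin{remark}
This covers weakly dependent noise on a graph. Suppose that each $\xi_i$, given the other coordinates, has variance at most $\sigma^2$ and mean $\sum_{k\ne i}A_{ik}\xi_k$. Assume the Gaussian form of Dobrushin's condition, $\max_i\sum_k|A_{ik}|\le\alpha<1$. Gershgorin's theorem gives $\Sigma^{-1}\succeq(1-\alpha)\sigma^{-2}I$, so $r_N(M)\le\sqrt2\,\sigma^2\ell_M/((1-\alpha)\sqrt N)$.
\end{remark}

\subsection{Lower Bounds and the Exact Regret}
Let $P$ be a law on finitely many inputs, with support $\cX_0$. Draw one input $X_1\sim P$ and its output $Z_1$, and let $Q$ be the mass function or density of $Z_1$. In white Gaussian noise, $W$ denotes the transition density. Put
\[
r_0=\min_g\E\,L(X_1,g(Z_1)),\qquad V=\operatorname{Var}\log\frac{W(Z_1|X_1)}{Q(Z_1)}.
\]

\begin{theorem}[Dispersion Lower Bound]\label{thm:lower}
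Consider the discrete setup, or the Gaussian setup with $\Sigma=I$ and $\cX_0\subset[0,1]$. If $r_0>0$, then for all $N$ and $M$,
\[
r_N(M)\ge\frac{r_0}{2k},\qquad k=\bigg\lceil\frac{2\sqrt{8NV/r_0}+\log(512|\cX_0|/r_0^3)}{\log M}\bigg\rceil.
\]
\end{theorem}

Call a discrete problem \emph{nontrivial} if $r_0>0$ for the uniform input law. In a trivial problem, a symbol-by-symbol rule has zero loss. Comparing Theorems~\ref{thm:disc} and~\ref{thm:lower} gives the first corollary.

\begin{corollary}[Threshold and optimal rate]\label{cor:threshold}
For a nontrivial problem on a regular channel, $r_N(M_N)\to0$ if and only if $\log M_N=o(\sqrt N)$. If the channel is strongly regular and the loss is squared, then
\[
r_N(M)=\Theta\big(\min\{1,\log M/\sqrt N\}\big),
\]
with constants independent of $N$ and $M$.
\end{corollary}

When $V=0$, the lower bound does not decay at all. Take $\cX=\cZ=\cA=\{0,1,2\}$ with Hamming loss, and let the channel add a fair bit modulo $3$. Its eigenvalues are $(1+\omega)/2$ with $\omega^3=1$, so it is invertible. For uniform $P$ the ratio $W(Z_1|X_1)/Q(Z_1)$ is always $3/2$. Thus $V=0$ and $r_0=1/2$, and for $M=2$ we get $k=\lceil\log_212288\rceil=14$.

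\begin{corollary}[Two denoisers cannot always be matched]\label{cor:no}
On this invertible channel, $r_N(2)\ge1/56$ for every $N$.
\end{corollary}

For white Gaussian noise, the upper and lower bounds can be refined until they meet.

\begin{theorem}[Exact Regret in White Noise]\label{thm:exact}
Let $\Sigma=\sigma^2I$. Then $r_N(M)=\Theta(\sigma^2\min\{1,\log M/\sqrt N\})$ with absolute constants. As $N\to\infty$ and $M\to\infty$ at arbitrary relative speeds,
\[
r_N(M)=(1+o(1))\,\sigma^2\erf\Big(\frac{\log M}{2\sqrt N}\Big).
\]
\end{theorem}

\begin{remark}
For $1\ll\log M\ll\sqrt N$ the regret is asymptotic to $\sigma^2\log M/\sqrt{\pi N}$. This exceeds the rate for affine estimators by a factor of order $\sqrt N$. For $\log M\gg\sqrt N$, no method improves asymptotically on the guarantee obtained by returning $Z$ itself.
\end{remark}

\section{Discussion}
\subsection{Limitations}
\begin{compactenum}
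\item The denoisers with optimal regret come from a minimax theorem, and we give no efficient way to compute them. The rule of Theorem~\ref{thm:explicit} is efficient but has a weaker bound.
\item For general losses we determine when the regret vanishes, but not its rate. For Hamming loss and fixed $M$, our bounds are $N^{-1/2}$ and $N^{-1/4}$.
\item The results concern expected loss and a known channel.
\end{compactenum}

\subsection{Open Problems and Future Work}
\begin{compactenum}
\item Which invertible channels without a common symbol satisfy $r_N(2)\to0$? The noiseless channel does, and the channel of Corollary~\ref{cor:no} does not.
\item What is the order of $r_N(2)$ for the binary symmetric channel with Hamming loss?
\item Can the rate $\log M/\sqrt N$ be attained with polynomially many calls to the candidates?
\end{compactenum}

\section{Conclusion}
We bounded the regret against arbitrary denoisers by the type-1 stability of a posterior. On regular channels and in Gaussian noise this stability holds for every prior, and random codes show that the resulting threshold $\log M\asymp\sqrt N$ is sharp for memoryless noise. On a channel with zero dispersion, the same codes show that even two denoisers cannot always be matched.

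\section{Appendix}

\subsection{Standard Tools}
We use the following known facts.
\begin{compactenum}
\item \emph{Minimax}~\citep{sion}. Let $\mathcal D$ be a compact convex subset of a topological vector space, and let $F_1,\dots,F_n$ be real, convex and lower semicontinuous on $\mathcal D$. If every convex combination of them has minimum at most $0$, then some point of $\mathcal D$ makes all of them at most $0$.
\item \emph{Divergences.} Probability vectors satisfy $\|u-v\|_1^2\le2\KL(u\|v)$ and $\sum(\sqrt u-\sqrt v)^2\le\KL(u\|v)$.
\item \emph{Tweedie's formula.} If $Z=X+\xi$ has density $p$, then $\E[X\mid Z=z]=z+\Sigma\nabla\log p(z)$.
\item \emph{I-MMSE}~\citep{gsv}. If $\Sigma=\lambda^{-1}I$ and $\E\|X\|^2<\infty$, then $\frac d{d\lambda}I(X;Z)=\frac12\E\|X-\E[X|Z]\|^2$.
\end{compactenum}
We also need one elementary estimate. Put $H=\log(1/q_J(Z))\ge0$. For $y\ge0$,
\[
\PP(H>\log M+y)=\E\sum_jq_j(Z)\,\one\{q_j(Z)<e^{-y}/M\}\le e^{-y}.
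\]
Therefore
\begin{equation}\label{eq:H}
\E(H-\log M)_+^2\le2,\qquad \E H^2\le\ell_M^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:dual}}
Given a prior, let $f_j$ be a Bayes rule for the law of $X$ given $J=j$. If $f$ has regret at most $r$ against these rules, then $\E R(X,f)\le\E R(X,f_J)+r$. Hence $\gap(\mu)\le r$.

Conversely, let $r=\sup_\mu\gap(\mu)$ and fix $f_1,\dots,f_M$. Put $g(x)=\min_jR(x,f_j)+r$, and let $j(x)$ be a minimizing index. Let $X$ have any finitely supported law on $\{g<\infty\}$. The definition of the gap, applied to $(X,j(X))$, gives
\begin{equation}\label{eq:bayes}
\min_f\E\big[R(X,f)-g(X)\big]\le0.
\end{equation}
In the discrete setup, apply the minimax theorem to the finitely many functions $R(x,\cdot)-g(x)$. For finite $\cA$, take $\mathcal D$ to be the mixtures of denoisers. For squared loss, take it to be the deterministic denoisers.

In the Gaussian setup we may assume $g(x^0)<\infty$ for some $x^0$. Let $\mathcal H$ be the Hilbert space of $\R^N$-valued functions that are square integrable under $\cN(x^0,\Sigma)$. All the laws $\cN(x,\Sigma)$ have the same null sets. By Fatou's lemma and convexity, each $R(x,\cdot)$ is thus weakly lower semicontinuous on $\mathcal H$. So the sets $C_x=\{f\in\mathcal H:R(x,f)\le g(x)\}$ are weakly closed, and the ball $C_{x^0}$ is weakly compact.

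Let $F\subset\{g<\infty\}$ be finite. The functions with values in the convex hull of $F$ form a weakly compact convex set, which contains the Bayes rule of every law on $F$. By \eqref{eq:bayes} and the minimax theorem, $\bigcap_{x\in F}C_x\ne\emptyset$. Compactness of $C_{x^0}$ now gives a function that lies in every $C_x$. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}
In the Gaussian setup, Tweedie's formula gives $\E[X|Z,J]-\E[X|Z]=\Sigma\nabla\log q_J(Z)$. The third claim follows by orthogonality.

In the discrete setup, fix a site $i$ and condition on the other symbols $Z_{-i}$. Define
\[
p_j(x)=\PP(J=j,X_i=x\mid Z_{-i}),\qquad p=\sum_jp_j,\qquad w_j=\frac{(p_jW)(z_0)}{(pW)(z_0)},\qquad d_j=p_j-w_jp.
\]
Given $X_i$, the symbol $Z_i$ is independent of $(J,Z_{-i})$. So $(J,Z_i)$ has conditional law $(p_jW)(z)$, and $w_j=q_j(Z^i)$. Consequently
\[
b:=\E\big[\KL(q(Z)\|q(Z^i))\mid Z_{-i}\big]=\sum_{j,z}(p_jW)(z)\log\frac{(p_jW)(z)}{w_j\,(pW)(z)}.
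\]
This is the divergence between two laws on pairs $(j,z)$ whose difference is $(d_jW)(z)$. The average of $b$ over $Z_{-i}$ and $i$ is $\beta_1$.

\textbf{General loss.} Let $a_z$ be a Bayes action when $Z_i=z$, and let $a_{j,z}$ be a Bayes action when $J=j$ is also known. The conditional gap at site $i$ is
\[
\sum_{j,z,x}p_j(x)W(z|x)\big[L(x,a_z)-L(x,a_{j,z})\big].
\]
Substitute $p_j=w_jp+d_j$. For each $(j,z)$, the contribution of $w_jp$ is at most zero by the choice of $a_z$. The rest is at most
\[
\sum_j\|d_j\|_1\le\gamma\sum_j\|d_jW\|_1\le\gamma\sqrt{2b}.
\]
Averaging and Jensen's inequality prove the first claim.

\textbf{Squared loss.} Now $a_z$ and $a_{j,z}$ are posterior means, and the conditional gap is $\sum_{j,z}(p_jW)(z)(a_{j,z}-a_z)^2$. We omit terms of probability zero. A symbol that is not common determines $X_i$ and contributes nothing. For a common symbol we have $(p_jW)(z)\ge\kappa\|p_j\|_1$. Since $\sum_xp(x)W(z|x)(x-a_z)=0$, we also have
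\[
(p_jW)(z)\,|a_{j,z}-a_z|=\Big|\sum_xd_j(x)W(z|x)(x-a_z)\Big|\le\sum_x|d_j(x)|W(z|x).
\]
The right side sums over $z$ to $\|d_j\|_1$. So the conditional gap is at most
\begin{equation}\label{eq:sq}
\sum_j\frac{\|d_j\|_1^2}{\kappa\|p_j\|_1}\le\frac{\gamma^2}\kappa\sum_j\frac{\|d_jW\|_1^2}{\|p_j\|_1}.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\|d_jW\|_1^2\le2\big(\|p_j\|_1+w_j\big)\sum_z\Big(\sqrt{(p_jW)(z)}-\sqrt{w_j(pW)(z)}\Big)^2.
\]
Since $w_j\le\|p_j\|_1/\kappa$, the factor in front is at most $4\|p_j\|_1/\kappa$. The sums on the right add up over $j$ to at most $b$. Hence \eqref{eq:sq} is at most $4\gamma^2\kappa^{-2}b$, and averaging proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:disc}}
Since $Z^i$ is a function of $Z$,
\[
\E\KL\big(q(Z)\|q(Z^i)\big)=\E\log\frac1{q_J(Z^i)}-\E H.
\]
Given $(X,J)$, the law of $Z^i$ is that of $Z$ conditioned on $Z_i=z_0$. Hence
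\[
\E\log\frac1{q_J(Z^i)}=\E\Big[H\,\frac{\one\{Z_i=z_0\}}{W(z_0|X_i)}\Big].
\]
Summing over $i$ gives the identity. Given $(X,J)$, the $N$ summands in that identity are independent and centered, with variances at most $1/\kappa$. The Cauchy--Schwarz inequality and \eqref{eq:H} give the bound. \qed

\subsection{Proof of Theorem~\ref{thm:disc}}
Both bounds on $r_N(M)$ follow from Lemma~\ref{lem:dual}, Theorem~\ref{thm:stab} and Lemma~\ref{lem:disc}. It remains to remove the randomization when $\cA$ is finite.

Given a randomized $f$, draw a table $f'$ by sampling each entry $f'(z)_i$ from the law of $f(z)_i$, independently over all pairs $(z,i)$. A regular channel has at most one row that is a point mass, because such a row must sit at $z_0$. Choose $\lambda\in(0,1)$ with $\sum_zW(z|x)^2\le\lambda$ for all other rows.

At most $(N|\cX|)^k$ signals use these other rows at exactly $k$ sites. For such a signal, $R(x,f')$ has mean $R(x,f)$. It is a sum of independent terms whose squared ranges add up to at most $\lambda^k/N$. By Hoeffding's inequality,
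\[
\PP\big(\exists x:\ R(x,f')>R(x,f)+u\big)\le\sum_{k\ge0}(N|\cX|)^k\exp(-2Nu^2\lambda^{-k}).
\]
Since $\inf_k\lambda^{-k}/(k+1)>0$, the sum is less than one for $u=C_W\sqrt{\log(2N)/N}$. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}
Constants in this proof depend only on $W$. We may assume $s=\log M/\sqrt N\le1$. Put $t=s^{1/3}/\sqrt N$ and $m=|\cZ|$. Place each site in a set $S$ independently with probability $t$. Form $\tilde Z$ from $Z$ by replacing the symbols in $S$ with independent uniform symbols. The channel from $x$ to $\tilde Z$ is $W_t=(1-t)W+t/m$, whose entries are at least $\kappa$.

A right inverse of $W$ gives functions $h_{y,a}:\cZ\to\R$, bounded by a constant, such that
\[
\sum_zW(z|x)h_{y,a}(z)=W_t(y|x)L(x,a)\qquad\text{for all }x\in\cX.
\]
The rule computes $a^j=f_j(\tilde Z)$ for each $j$, and returns the one that minimizes
\[
\widehat L_j=\frac1N\sum_{i=1}^N\frac mt\,\one\{i\in S\}\,h_{\tilde Z_i,a^j_i}(Z_i).
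\]

Condition on $\tilde Z$. Then the $a^j$ are fixed, the summands are independent, and
\[
\PP(i\in S,\,Z_i=z\mid\tilde Z)=\frac{t\,W(z|x_i)}{m\,W_t(\tilde Z_i|x_i)}.
\]
So the $i$-th summand has mean $L(x_i,a^j_i)$, size $O(1/t)$ and variance $O(1/t)$. Since $\log M/(tN)=s^{2/3}\le1$, Bernstein's inequality and a union bound give $\E\max_j|\widehat L_j-\bar L(x,a^j)|=O(s^{1/3})$. The risk of the rule is therefore at most $\min_j\E\bar L(x,f_j(\tilde Z))+O(s^{1/3})$.

Finally, $\KL(W_t(\cdot|x_i)\|W(\cdot|x_i))=O(t^2)$ because $W$ has positive entries. By Pinsker's inequality, the laws of $\tilde Z$ and $Z$ differ by $O(t\sqrt N)=O(s^{1/3})$ in total variation. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}
Let $p_j(z)$ be the joint density of $(J,Z)$ and $p=\sum_jp_j$, so that $q_j=p_j/p$. Each $p_j$ is a finite positive combination of Gaussian densities. Hence $\nabla\log q_j$ grows at most linearly, which justifies the integration by parts below. We have $p_j\nabla\log q_j=\nabla p_j-q_j\nabla p$ and $\sum_jq_j\nabla\log q_j=0$. Therefore
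\[
N\beta_1=\sum_j\int\langle\nabla p_j,\Sigma^2\nabla\log q_j\rangle=\sum_j\int\log\frac1{q_j}\,\tr(\Sigma^2\nabla^2p_j).
\]
The density $\varphi_\Sigma$ of $\xi$ satisfies $\tr(\Sigma^2\nabla^2\varphi_\Sigma(y))=(\|y\|^2-\tr\Sigma)\varphi_\Sigma(y)$. This gives the identity. The bound follows from $\operatorname{Var}\|\xi\|^2=2\|\Sigma\|_F^2$, the Cauchy--Schwarz inequality and \eqref{eq:H}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We first prove a lemma on random codes, which is also used for Theorem~\ref{thm:exact}. In Gaussian noise, Bayes actions lie in the convex hull of $\cX_0$, and we restrict all actions to it. In either setup the loss then takes values in some interval $[0,B]$.

Let $X\sim P^N$ have output $Z$, and put
\[
\imath(x;z)=\sum_{i=1}^N\log\frac{W(z_i|x_i)}{Q(z_i)},\qquad \imath=\imath(X;Z).
\]
Then $\imath$ has mean $NI_0$ and variance $NV$, where $I_0=I(X_1;Z_1)$. Let $f^*$ be the symbol-by-symbol Bayes rule for $P$. Draw $K$ codewords $c^1,\dots,c^K$ independently from $P^N$. Let $\psi(K)$ be the Bayes risk for a uniformly chosen codeword, averaged over the code.

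\begin{lemma}[Bayes risk of a random code]\label{lem:code}
For all integers $K\ge1$ and all $\tau>0$,
\begin{align}
\psi(MK)-\psi(K)&\le r_N(M),\label{eq:step}\\
\psi(K)&\le\E\big[\bar L(X,f^*(Z));\ \imath<\log\tau\big]+B(K-1)/\tau,\label{eq:below}\\
\psi(K)&\ge\inf_f\E\big[\bar L(X,f(Z));\ \imath\le\log\tau\big]-B\sqrt{|\cX_0|\tau/K}.\label{eq:above}
\end{align}
\end{lemma}
\begin{proof}
Split a code of size $MK$ into $M$ groups of size $K$, and let $J$ be the group of the chosen codeword. The expected gap of this prior is $\psi(MK)-\psi(K)$. Lemma~\ref{lem:dual} gives \eqref{eq:step}.

For \eqref{eq:below}, look for a codeword $c$ with $\imath(c;Z)\ge\log\tau$. If one exists, take actions with zero loss against it, and otherwise use $f^*$. A codeword independent of $Z$ has $\E e^{\imath(c;Z)}=1$. So the probability that some wrong codeword passes the test is at most $(K-1)/\tau$. Outside this event, the loss is zero if $\imath\ge\log\tau$ and is that of $f^*$ otherwise.

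For \eqref{eq:above}, define for each site $i$ and each $a\in\cX_0$
\[
\hat g_i(a,z)=\frac1K\sum_{l=1}^K\one\{c^l_i=a,\ \imath(c^l;z)\le\log\tau\}\,W^N(z|c^l),\qquad g_i=\E\hat g_i.
\]
Under the code, the joint density of the $i$-th input and the output is at least $\hat g_i$. Hence every rule $f$, even one that depends on the code, has risk at least
\[
\frac1N\sum_i\Big(\sum_a\int g_i(a,z)L(a,f(z)_i)\,dz-B\|\hat g_i-g_i\|_1\Big).
\]
The first terms average to $\E[\bar L(X,f(Z));\imath\le\log\tau]$. Independence of the codewords gives $\operatorname{Var}\hat g_i(a,z)\le\tau Q^N(z)g_i(a,z)/K$. By the Cauchy--Schwarz inequality, $\E\|\hat g_i-g_i\|_1\le\sqrt{|\cX_0|\tau/K}$.
\end{proof}

We now prove the theorem, where $B=1$. Put $\epsilon=r_0/8$ and $\Delta=\sqrt{NV/\epsilon}$. Then $\PP(|\imath-NI_0|>\Delta)\le\epsilon$, also when $V=0$. Let $K=\lceil\epsilon e^{NI_0-\Delta}\rceil$. By \eqref{eq:below} with $\tau=e^{NI_0-\Delta}$, we have $\psi(K)\le2\epsilon$.

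The choice of $k$ gives $M^kK\ge|\cX_0|\epsilon^{-2}e^{NI_0+\Delta}$. Every rule has risk at least $r_0$ under $P^N$. So \eqref{eq:above} with $\tau=e^{NI_0+\Delta}$ gives $\psi(M^kK)\ge r_0-2\epsilon$. Applying \eqref{eq:step} $k$ times, we get
\[
k\,r_N(M)\ge\psi(M^kK)-\psi(K)\ge r_0-4\epsilon=r_0/2.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:exact}}
By scaling we take $\sigma=1$. The rule $f(Z)=Z$ shows that $r_N(M)\le1$. The first claim now follows from Theorem~\ref{thm:gauss}, and from Theorem~\ref{thm:lower} with $P$ uniform on $\{0,1\}$. For the second claim we may pass to a subsequence and assume $\log M/\sqrt N\to s\in[0,\infty]$.

\medskip\textbf{Step 1: an input law with $r_0\approx1$ and $V\approx1/2$.}
Let $P$ be uniform on $\{l/n:|l|\le n^2\}$. Its output density is proportional to
\[
\rho_n(z)=\frac1n\sum_{|l|\le n^2}\varphi(z-l/n).
\]
As $n\to\infty$, these Riemann sums satisfy $\rho_n\to1$ and $\rho_n'\to0$ uniformly on $|z|\le n-\sqrt n$. This interval contains $Z_1$ with probability tending to one. At least $n$ grid points lie within distance one of $X_1$, so $\varphi(|\xi_1|+1)\le\rho_n(Z_1)\le2$. Hence $\log\rho_n(Z_1)\to0$ in $L^2$, and
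\[
V=\operatorname{Var}\big(\xi_1^2/2+\log\rho_n(Z_1)\big)\to1/2.
\]
Also $\E[\xi_1|Z_1]=-\rho_n'(Z_1)/\rho_n(Z_1)$ tends to zero in probability and has fourth moment at most $3$. Hence $r_0=1-\E(\E[\xi_1|Z_1])^2\to1$.

\medskip\textbf{Step 2: the lower bound.}
Fix $n$, and let $X\sim P^N$. Given $Z$, the losses of any rule at the $N$ sites are independent and lie in $[0,B]$. Their conditional means are at least the minimal posterior losses, which are i.i.d.\ with mean $r_0$. Thus
\[
\E\big(r_0-\bar L(X,f(Z))\big)_+\le B/\sqrt N\quad\text{for all }f,\qquad \E\big|\bar L(X,f^*(Z))-r_0\big|\le B/\sqrt N.
\]
Use \eqref{eq:below} with $\log\tau=\log K+N^{1/4}$ and \eqref{eq:above} with $\log\tau=\log K-N^{1/4}$. The central limit theorem for $\imath$ gives
\[
\psi(K)\to r_0\Phi(u)\qquad\text{whenever }\log K=NI_0+u\sqrt{NV}+o(\sqrt N).
\]
Suppose that integers $k=k_N$ satisfy $k\log M/\sqrt N\to y\in(0,\infty)$. Take $u=-y/(2\sqrt V)$ and apply \eqref{eq:step} $k$ times. This gives $\liminf k\,r_N(M)\ge r_0\big(2\Phi(y/(2\sqrt V))-1\big)$. Letting $n\to\infty$, we obtain
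\begin{equation}\label{eq:low}
\liminf k\,r_N(M)\ge\erf(y/2).
\end{equation}
For $0<s<\infty$, take $k=1$. For $s=\infty$, monotonicity in $M$ then gives $r_N(M)\to1$, which settles that case. For $s=0$, take $k=\lceil y\sqrt N/\log M\rceil$ in \eqref{eq:low} and let $y\downarrow0$. Since $\erf(y/2)\sim y/\sqrt\pi$, this gives $r_N(M)\ge(1-o(1))\log M/\sqrt{\pi N}$.

\medskip\textbf{Step 3: the upper bound for $s=0$.}
Put $U=(\|Z-X\|^2-N)/\sqrt{2N}$. It has variance one and is asymptotically standard normal, so $\E U_+\to1/\sqrt{2\pi}$. By Lemma~\ref{lem:gauss} and \eqref{eq:H}, every prior satisfies
\[
\gap(\mu)=\sqrt{2/N}\,\E[HU]\le\sqrt{2/N}\,\big(\log M\cdot\E U_++\sqrt2\big).
\]
Since $M\to\infty$, the right side is $(1+o(1))\log M/\sqrt{\pi N}$.

It remains to prove the upper bound for $0<s<\infty$.

\medskip\textbf{Step 4: nearby noise levels have nearly the same Bayes rule.}
Fix $t\in\R$ and take $N$ large. Let $\PP_t$ be the law of $(X,J,Z)$ when the noise variance is $v_t=1+t\sqrt{2/N}$. A direct computation with Gaussian densities shows that $\Lambda_t=d\PP_t/d\PP_0$ satisfies
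\begin{equation}\label{eq:lan}
\log\Lambda_t=tU-t^2/2+o_{\PP_0}(1),\qquad \E_0\Lambda_t^2\to e^{t^2},\qquad \E_0\Lambda_t^{-1}\to e^{t^2}.
\end{equation}
Write $\hat x^t=\E_t[X|Z]$ and $\hat x^t_J=\E_t[X|Z,J]$. We claim that, uniformly over priors,
\begin{equation}\label{eq:close}
\E_0\|\hat x^t-\hat x^0\|+\E_0\|\hat x^t_J-\hat x^0_J\|=O(N^{1/4}).
\end{equation}

Let $p^t$ be the density of $Z$ under $\PP_t$, and put $h=\log(p^t/p^0)$. Both $p^0$ and $p^t$ arise from noise of variance $\min(1,v_t)$, if the excess noise is counted as part of the signal. Apply the last sentence of Lemma~\ref{lem:gauss} to a fair index that chooses between these two signal laws. It gives
\[
\E_0\frac{\|\nabla h(Z)\|^2}{1+e^{-h(Z)}}=\int\frac{p^0p^t}{p^0+p^t}\|\nabla h\|^2=O(\sqrt N).
\]
Since $e^{h(Z)}=\E_0[\Lambda_t|Z]$, Jensen's inequality gives $\E_0e^{-h(Z)}\le\E_0\Lambda_t^{-1}=O(1)$. By the Cauchy--Schwarz inequality, $\E_0\|\nabla h(Z)\|=O(N^{1/4})$. Tweedie's formula gives
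\[
\hat x^t-\hat x^0=v_t\nabla h(Z)+(v_t-1)(\hat x^0-Z),
\]
and $\E_0\|\hat x^0-Z\|\le\sqrt N$. This bounds the first term of \eqref{eq:close}. The same bound, applied conditionally on $J$, gives the second.

\medskip\textbf{Step 5: the upper bound for $0<s<\infty$.}
Choose priors with $\gap(\mu_N)=r_N(M)-o(1)$, and pass to a subsequence along which $r_N(M)$ tends to its upper limit. Put
\[
A_t=\frac{\|Z-\hat x^t\|^2}N,\qquad G_t=\frac{\|\hat x^t-\hat x^t_J\|^2}N,\qquad B_t=\frac{\|\hat x^t_J-X\|^2}N.
\]
Then $\E_0G_0=\gap(\mu_N)$, and orthogonality gives $\E_t(A_t+G_t+B_t)=v_t$. Each of the three vectors is a conditional expectation of $Z-X$ or a difference of two such expectations. So every moment of $A_t,G_t,B_t$ under $\PP_t$ is bounded in $N$. Along a further subsequence, $(A_0,G_0,B_0,U)$ converges in law under $\PP_0$ to a vector $(A_*,G_*,B_*,U_*)$ with $U_*$ standard normal.

Fix $t$. By \eqref{eq:close}, $G_t-G_0\to0$ in $\PP_0$-probability, and by \eqref{eq:lan} also in $\PP_t$-probability. Both $G_t$ and $G_0$ have bounded second moments under $\PP_t$, the latter by the Cauchy--Schwarz inequality. By H\"older's inequality, $G_0\Lambda_t$ is bounded in $L^{4/3}(\PP_0)$. Hence
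\begin{equation}\label{eq:tilt}
\E_tG_t=\E_0[G_0\Lambda_t]+o(1)\ \to\ \E\big[G_*e^{tU_*-t^2/2}\big]=\int D(u)\varphi(u-t)\,du,
\end{equation}
where $D(u)=\E[G_*\mid U_*=u]$. The same argument applies to $A_t$ and $B_t$. It follows that
\[
\E\big[(A_*+G_*+B_*)e^{tU_*-t^2/2}\big]=1\qquad\text{for all }t\in\R.
\]
By uniqueness of Laplace transforms, $\E[A_*+G_*+B_*\mid U_*]=1$. In particular, $0\le D\le1$ almost everywhere.

Next, $I(J;Z)=I(X;Z)-I(X;Z|J)$ lies in $[0,\log M]$ at every noise level. By the I-MMSE formula, its derivative with respect to $\lambda=1/v_t$ is $\frac N2\E_tG_t$. Changing variables gives
\[
\int_{\{v_t>0\}}v_t^{-2}\,\E_tG_t\,dt\le\sqrt{2/N}\,\log M.
\]
Fatou's lemma and \eqref{eq:tilt} yield $\int D(u)\,du\le\sqrt2\,s$. Among functions with values in $[0,1]$ that satisfy this constraint, $\int D\varphi$ is largest for the indicator of $[-s/\sqrt2,s/\sqrt2]$. Taking $t=0$ in \eqref{eq:tilt}, we conclude that
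\[
\limsup r_N(M)=\int D(u)\varphi(u)\,du\le\erf(s/2).
\]
This matches Step 2 and completes the proof. \qed

\end{document}
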